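# On the loss of convexity of area for slicing floorplans with L-shaped blocks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Layout for analog circuits; Slicing floorplan; L-shaped capacitor; Area optimization; Existential theory of the reals

## Abstract

The area of a compact slicing floorplan is known to be convex in its width if the blocks are rectangles with convex areas and non-increasing heights. We show that this can fail arbitrarily once L-shaped blocks of prescribed area are admitted. In our model, the two rectangles of an L are separate leaves of the slicing tree, and each may have dimension limits. For every rational polynomial, we construct such a floorplan whose area function equals that polynomial on an interval, after an affine rescaling of both axes. It follows that the largest number of isolated optimal widths for $n$ blocks is $2^{\Theta(n)}$. Deciding whether a given area is attainable is complete for the existential theory of the reals, and there is no fully polynomial approximation scheme unless P = NP. These results hold with continuous dimensions and only seven levels of cuts.

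## 1. Introduction

A layout-aware synthesis tool sizes the same floorplan many times, so it needs to know when a local optimizer can be trusted. Unutulmaz, Dündar and Fernández [1] gave a sufficient condition for slicing floorplans. If each rectangular block has a convex area and a non-increasing height as functions of its width, then so does the compact layout.

They expect the main benefit in layouts with several capacitors, and the four capacitors in their own experiment are L-shaped. Their theorems, however, treat rectangles. An L has an extra freedom: area can move from one of its rectangles to the other. This paper shows that the convexity theorem cannot be extended to cover this freedom, even in a much weaker form.

For rectangles, the sizing problem is well understood. With finite lists of variants, it is solved in polynomial time on slicing floorplans [2,3] and is NP-hard on general floorplans [3]. With continuous dimensions and constant block areas, it is a geometric program on any floorplan [4], and an optimal fixed-outline method is given in [5]. L- and T-shaped modules were introduced into slicing floorplans in [6], and non-rectangular soft modules were sized by Lagrangian relaxation in [7]. We know of no earlier hardness or universality theorem for the continuous sizing of a given slicing floorplan with L-shaped blocks.

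The closest lower bounds concern the class $\exists\mathbb R$ of problems that reduce in polynomial time to solving real polynomial equations and inequalities. Drawing a plane graph with prescribed face areas and some fixed vertices is $\exists\mathbb R$-complete [8], as are several packing problems [9]. Those constructions use arbitrary slopes, rotations or curved pieces, none of which is available here.

We borrow three ideas from that literature: carrying values through regions of prescribed area [8], pairing a convex constraint with a concave one [9], and obtaining squares from reciprocals [10]. Storing each value together with its negative is the standard dual-rail device. The new part is the slicing construction, and the proof that its area reproduces a given function exactly.

We write $A\mid B$ for a horizontal combination with $A$ on the left, and $A/B$ for a vertical combination with $A$ on top. Consecutive cuts in the same direction count as one level. Each leaf is a rectangle whose width and height may be limited to given intervals, as in [1, Eq. (21)]. An interval may be a single point. All data are rational, and there are three kinds of blocks:

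- A *rigid* block $[a\times b]$ is one leaf of width $a$ and height $b$.
- A *soft* block is one leaf of prescribed area.
- An *L-shaped* block is a pair of leaves, called its *pieces*, of prescribed total area. They need not be siblings in the tree. A side of one piece must lie within a side of the other and share an endpoint with it.

A *layout* cuts a $w\times h$ outline into rooms according to the tree, and places each leaf inside its room. Dead space is allowed. As in [1], the area of the compact layout is $\psi(w)=w\,h(w)$, where $h(w)$ is the infimum of the feasible heights. A width is *optimal* if it is the width of a layout of minimum area.

If the area of every piece is frozen and the abutment requirement is dropped, the hypotheses of [1] hold and $\psi$ is convex. Our main result, Theorem 4, is that without freezing one can obtain

$$\psi(w_0+\sigma t)=\psi_0+\kappa\min_{y\in[-1,1]^k}f(t,y),\qquad -1\le t\le 1, \tag{1}$$

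for any rational polynomial $f$, with suitable positive constants $w_0,\sigma,\psi_0,\kappa$.

Section 2 rewrites $f$ as a monotone program. Section 3 builds the floorplan and its intended layouts, and Section 4 treats arbitrary layouts. Eq. (1) and its consequences are proved in Section 5. Section 6 gives a numerical check, and Section 7 concludes.

## 2. Polynomials as monotone programs

Let $Q=[-1,1]^{1+k}$. Since $4ab=(a+b)^2-(a-b)^2$, every rational polynomial $f(t,y)$ is computed by a *straight-line program* whose steps are inputs, rational affine combinations $b+\sum c_jz_j$, and squarings.

Fix such a program and integers $M,\Lambda\ge1$ such that the following hold throughout $Q$:

- Every computed value has magnitude at most $M$.
- In every affine step, $|b|+\sum|c_jz_j|\le M$.
- $|\partial f/\partial t|\le\Lambda$.

Put

$$\lambda=\frac1{100M},\qquad \varphi(x)=\frac{x}{1-x},\qquad G_\pm(x)=10x\pm\varphi(x). \tag{2}$$

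A *monotone program* acts on registers through four instructions:

- **Input** loads $\lambda z$ and $-\lambda z$ into two empty registers, where $z$ is a new variable in $[-1,1]$.
- **Add** loads $b+\sum c_jx_j$ into an empty register. The $x_j$ are contents of other registers, and all $c_j>0$.
- **Gate** replaces a content $x$ by $G_+(x)$ or $G_-(x)$.
- **Clear** empties a register.

The program is *tame* if, throughout $Q$, every content has magnitude at most $1/4$ and every Add satisfies $|b|+\sum c_j|x_j|\le1/4$. Inputs have *depth* 0. The result of an Add or a Gate has depth one more than its deepest operand, or depth 1 if it has no operand.

**Theorem 1.** *There is a tame monotone program that computes $\lambda f$. Its length, depth and number of registers are within constant factors of the length, depth and number of simultaneously stored values of the straight-line program.*

**Proof.** Say that $u$ is *held* if two registers contain $u$ and $-u$. We hold $\lambda z$ for each value $z$ of the straight-line program. An affine combination of held values is held after two Adds, because a negative coefficient can be replaced by a positive one on the opposite register.

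Suppose that $u$ is held and $|u|\le1/100$. Copy $u$ twice, apply $G_+$ to one copy and $G_-$ to the other, and add $10\cdot(-u)$ to each result. This holds $\varphi(u)$. All quantities relevant to tameness are at most $22|u|<1/4$.

To square $z$, put $u=\lambda z$ and use

$$r=-\frac{\varphi(u)+\varphi(-u)}2=-\frac{u^2}{1-u^2},\qquad \varphi(r)=-u^2,\qquad \lambda z^2=-\frac{\varphi(r)}{\lambda}. \tag{3}$$

Here $|u|$, $|r|$ and $\lambda z^2$ are at most $1/100$, so tameness is preserved. Each step needs a constant number of instructions and temporary registers. Registers are cleared when no longer needed. □

Let the monotone program have depth $d$. We may assume that it has $m\ge3$ registers, that register 1 is unused, and that registers 2 and 3 keep $\lambda t$ and $-\lambda t$ throughout. Let $\Gamma$ be the least integer with $\Gamma\ge20$ and $\Gamma\ge1+\sum c_j$ for every Add. Put

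$$K=2(2\Gamma)^d. \tag{4}$$

Finally, append one Add that loads

$$-\lambda t+\varepsilon\cdot\lambda f \tag{5}$$

into register 1. The number $\varepsilon\in(0,1]$ is chosen below. The program remains tame, and $d$, $\Gamma$ and $K$ continue to refer to the program before this last Add.

## 3. Slicing floorplans without slack

Each register becomes a column of nominal width 10. Each instruction becomes a row of nominal height 6.

**Bent blocks.** For $c>0$, choose $\alpha,\beta>0$ with $\alpha/\beta=c$ and $\max(\alpha,\beta)=1$. Let $B_c=V\mid U$ be an L-shaped block of area $5\alpha+\beta(2-\alpha)$, where $V$ has width $\alpha$ and $U$ has height $\beta$.

If $B_c$ fits in a room of size $(2+u)\times(5+v)$, its area is at most $\alpha(5+v)+\beta(2+u-\alpha)$. Hence

$$u\ge-cv. \tag{6}$$

Conversely, if $u=-cv$ and $|u|,|v|\le1/4$, the block fits as an L with both pieces on the floor of the room.

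**Cells.** Let $N$ and $S$ denote pieces of width 1 and nominal area 1. Let $T_\pm$ denote a piece of width at most 10 and nominal area $8\pm4$. Nominal areas are reference values only. Let $X$ denote a soft block of area 2. Table 1 lists the cells, with a fresh leaf for each occurrence of a symbol.

*Table 1. The cells.*

| Cell | Slicing expression |
|---|---|
| Blank | $[10\times4]$ |
| Wire | $N/[10\times4]/S$ |
| End | $N/[10\times4]$ |
| Source | $(B_1\mid[8\times4])/S$ |
| Tap($c$) | $N/\big(B_c\mid([8\times4]/S)\big)$ |
| Gate$_+$ | $N/[10\times\frac72]/\big(([1\times\frac12]/X)\mid T_+\big)$ |
| Gate$_-$ | $N/[10\times4]/\big(X\mid([1\times\frac12]/T_-)\big)$ |

**Rows.** A row is a horizontal combination of $m$ cells, followed by a rigid *post* $[2\times6]$. By default, an occupied register has a Wire and an empty register has a Blank. Each instruction changes this default as follows:

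- Input puts a Source in each of its two columns. Their $S$ pieces have height at most $1+\lambda$.
- Add puts Tap($c_j$) in each operand column and a Source in the target column. Its post is $[(2+b)\times6]$.
- Gate puts the corresponding Gate cell in its column.
- Clear puts an End in its column.

Below every instruction row we insert an *adapter row*. This is a default row in which the $N$ and $S$ pieces have width 2 and nominal area 2. Its purpose is to make the joints between rows L-shaped.

A *last row* follows the final adapter row. It has a Wire in column 1, Tap(1) without its $S$ in column 2, Ends in the other occupied columns, and Blanks elsewhere. Its post is $[1\times6]$. To the right of the post is a piece $E$ of height 1 and nominal area 1.

The *core* is the vertical combination of all rows. Its nominal width is $W=10m+2$, and its nominal height $H$ is six times the number of rows. Both are at least 12, and neither depends on $\varepsilon$. The whole floorplan is

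$$(\text{core}\mid Y)\,/\,Z, \tag{7}$$

where the pieces $Y$ and $Z$ have nominal areas $H$ and $W+1$ and no dimension limits (Fig. 1).

```
+----------------------------+-----+
| first row                  |     |
|    ...       core          |  Y  |
|S      last row            E|     |
+----------------------------+-----+
|                 Z                |
+----------------------------------+
```
*Fig. 1. The floorplan (7). The pairs $(E,Y)$ and $(S,Z)$ are L-shaped blocks.*

**Links.** Each $S$ or $T_\pm$ is paired with the $N$ of the cell below it. In the last row, $S$ is paired with $Z$, and $E$ is paired with $Y$. Each pair is an L-shaped block, called a *link*, whose prescribed area is the sum of its two nominal areas.

The *signal* of a link is the amount by which its first piece falls short of its nominal area. The second piece exceeds its nominal area by the same amount. Let $p$ and $q$ be the signals entering $Y$ and $Z$.

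The construction is completed by setting

$$\varepsilon=\frac1{K\Lambda(H+3)},\quad \kappa=\varepsilon\lambda,\quad \sigma=\frac\lambda H,\quad w_0=W+1,\quad \psi_0=(W+1)(H+1). \tag{8}$$

**Theorem 2.** *For every $(t,y)\in Q$, the floorplan (7) has a layout of width $w_0+\sigma t$ and area $\psi_0+\kappa f(t,y)$.*

**Proof.** Make every row $W\times6$. Give each link inside the core the content of its register as its signal. Set $p=\lambda t$ and $q=-\lambda t+\kappa f(t,y)$.

*The pieces fit.* In a Wire or a Tap, the heights of $N$ and $S$ sum to 2. By the converse of (6), a Tap($c$) carrying $x$ fits in width $10+cx$, and a Source emitting $x'$ fits in width $10-x'$. Give all other cells width 10. In an Add row, the deviations from nominal width sum to $b+\sum c_jx_j-x'=0$. They also cancel in an Input row, and in the last row, where $E$ has width $1-\lambda t$.

In a Gate receiving $z$, give $X$ the height $1-z$. The room left for $T_\pm$ has dimensions

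$$w_z=10-\frac2{1-z},\qquad h_z=1-z\pm\frac12 .$$

Multiplying gives

$$w_zh_z=8\pm4-G_\pm(z). \tag{9}$$

Thus $T_\pm$ fills its room and emits $G_\pm(z)$. The small rigid blocks also fit, because $|z|\le1/4$.

*Every link is an L.* By tameness, each cell boundary is within $1/2$ of its nominal position. Measure horizontal positions from the nominal left side of the column. The room of every $N$ and $S$ then covers $[5,7]$.

Put pieces of width 1 at $[5,6]$ and pieces of width 2 at $[5,7]$. Each $N$ touches the top of its row and each $S$ touches the bottom. The two pieces of a link therefore abut and are flush on the left. There are three special cases:

- A Gate row has no displaced boundaries, so $T_\pm$ ends at position 10. Put the $N$ below it at $[8,10]$.
- Put the $S$ of the last row at $[0,1]$, flush with the left side of $Z$.
- Put $E$ on the floor of the last row, flush with the bottom of $Y$.

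Finally, let $Y$ and $Z$ fill their rooms. The width of the layout is $W+(H+p)/H=w_0+\sigma t$. Its area is $WH+(H+p)+(W+1+q)=\psi_0+\kappa f(t,y)$. □

## 4. Slicing floorplans with slack

An arbitrary layout may enlarge the core in order to distort the computation. We now bound this distortion.

Let the room of the core be $(W+\omega)\times(H+\eta)$, and let row $i$ have height $6+\eta_i$. The adapter rows force $\omega\ge0$, and the posts force $\eta_i\ge0$. Also $\sum\eta_i=\eta$. The *slack* of the layout is $\tau=\omega+\eta$.

**Theorem 3.** *For every layout of (7), there is a point $(\hat t,\hat y)\in Q$ such that*

$$p\ge\lambda\hat t-3\tau,\qquad q\ge-\lambda\hat t+\kappa f(\hat t,\hat y)-8\tau. \tag{10}$$

**Proof.** Write $x$ and $x'$ for the signals entering and leaving a cell in row $i$.

*Transport.* In a Wire or a Tap, the heights of $N$ and $S$ sum to at most $2+\eta_i$. Their common width is at most 2, so

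$$x'\ge x-2\eta_i. \tag{11}$$

A content therefore loses at most $2\eta$ in total while it is carried down its column.

*Add.* By (6), a Tap($c$) has width at least $10+c(x-\eta_i)$, and a Source has width at least $10-x'-\eta_i$. All other cells have width at least 10. Summing along an Add row gives

$$x'\ge b+\sum c_jx_j-\Big(1+\sum c_j\Big)\tau. \tag{12}$$

*Input.* The same summation shows that the two emitted signals satisfy $x^++x^-\ge-\omega-2\eta_i$. The height limits give $x^\pm\ge-\lambda$. Define the value $\hat z\in[-1,1]$ of this input by $\lambda\hat z=\min(x^+,\lambda)$. Then

$$x^+\ge\lambda\hat z,\qquad x^-\ge-\lambda\hat z-\omega-2\eta_i. \tag{13}$$

If $x^+\le\lambda$, the second inequality follows from the bound on the sum. Otherwise, it follows from $x^-\ge-\lambda$.

These values define $(\hat t,\hat y)$. Call the register contents of the program at this point *ideal*.

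*Gate.* Suppose that $x\ge z-e$, where $z$ is the ideal content and $e\ge0$. Put $\delta=e+\tau$. The height of $X$ is at most $1-z+\delta$. Since $z\le1/4$, its width is at least

$$\frac2{1-z+\delta}\ge\frac2{1-z}-4\delta .$$

The cell has width at most $10+\omega$. Hence the width of $T_\pm$ is at most $w_z+5\delta$, and it is also at most 10. Its height is at most $h_z+\delta$, where $0<h_z\le7/4$. Its area is therefore at most

$$h_z(w_z+5\delta)+10\delta\le w_zh_z+19\delta .$$

By (9),

$$x'\ge G_\pm(z)-19(e+\tau). \tag{14}$$

*Accumulation.* Consider the program before the appended Add (5). We claim that every link carrying a content of depth $j$ has a signal at least the ideal value minus

$$e_j=2(2\Gamma)^j\tau .$$

For $j=0$, Eqs. (11) and (13) bound the loss by $\omega+2\eta\le2\tau$. For $j\ge1$, Eqs. (11), (12) and (14) bound it by $\Gamma(e_{j-1}+\tau)+2\tau$. This is at most $2\Gamma e_{j-1}$, because $e_{j-1}\ge2\tau$. The claim follows.

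In particular, columns 2 and 3 always carry at least $\lambda\hat t-2\tau$ and $-\lambda\hat t-2\tau$. The signal representing $\lambda f$ is at least $\lambda f(\hat t,\hat y)-K\tau$.

*Outputs.* The piece $E$ has width $1-p$. Summing widths in the last row shows that $p$ is at least the signal in column 2 minus $\tau$. This proves the first inequality in (10).

Apply (12) to the Add (5), using $\varepsilon\le1$ and $\varepsilon K\le1$. It emits at least

$$(-\lambda\hat t-2\tau)+\varepsilon\big(\lambda f(\hat t,\hat y)-K\tau\big)-3\tau\ \ge\ -\lambda\hat t+\kappa f(\hat t,\hat y)-6\tau .$$

Transport to $Z$ loses at most $2\tau$ more, which proves the second inequality. □

This proof never uses the requirement that the pieces of a block form an L. The results below therefore also hold if that requirement is dropped.

## 5. Any polynomial as an area function

It remains to show that slack always costs at least as much area as it can save.

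**Theorem 4.** *Let $f(t,y)$ be a rational polynomial. There are positive rationals $w_0,\sigma,\psi_0,\kappa$ and a slicing floorplan in the model of Section 1, with at most seven levels of cuts, such that:*

*(a) Eq. (1) holds.*

*(b) The minimum area over all layouts is $\psi_0+\kappa\min_Q f$. The optimal widths are exactly the numbers $w_0+\sigma t$ for which some $(t,y)$ minimizes $f$ on $Q$.*

*(c) If a straight-line program for $f$ has $\ell$ steps and stores at most $\mu$ values at a time, the floorplan has $O(\ell\mu)$ blocks. It is constructed in polynomial time from the program and the bounds $M,\Lambda$.*

**Proof.** Take the floorplan (7). It has two outer levels, one level for the rows, one for the cells of a row, and at most three inside a cell. Every cell has a bounded number of leaves, and the numbers in (4) and (8) have polynomial bit length. This proves (c).

Consider any $w\times h$ layout, and let $(\hat t,\hat y)$ be given by Theorem 3. Write the area of the room of $Y$ as $H+P$. Since $P\ge p$, Eq. (10) gives

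$$\Delta:=P-\lambda\hat t+3\tau\ge0 .$$

The room of the core has area at least $WH+H\omega+W\eta\ge WH+12\tau$. The room of $Z$ has area at least $W+1+q$. Adding the three rooms and using (10),

$$wh\ \ge\ \psi_0+12\tau+P+q\ \ge\ \psi_0+\kappa f(\hat t,\hat y)+\tau+\Delta. \tag{15}$$

Now write $w=w_0+\sigma t$ with $t$ real. The room of $Y$ has width $\rho=1+\lambda t/H-\omega$, and $\rho(H+\eta)=H+P$. Rearranging gives

$$\lambda(t-\hat t)=\Delta-3\tau+H\omega-\rho\eta. \tag{16}$$

If $|t|\le1$, then $0\le\rho\le2$, so $\lambda|t-\hat t|\le(H+3)(\tau+\Delta)$. By (8),

$$\kappa\,|f(t,\hat y)-f(\hat t,\hat y)|\le\varepsilon\Lambda(H+3)(\tau+\Delta)\le\tau+\Delta .$$

Together with (15), this gives $wh\ge\psi_0+\kappa f(t,\hat y)$. Theorem 2, applied to a minimizing $y$, supplies the matching layout. This proves (a).

Eq. (15) holds for every width. With Theorem 2, it shows that the minimum area is $\psi_0+\kappa\min_Q f$. In an optimal layout, $\tau=\Delta=0$ and $(\hat t,\hat y)$ minimizes $f$, so (16) gives $t=\hat t$. Conversely, every minimizer gives an optimal layout by Theorem 2. This proves (b). □

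The minimizers of a convex function form one interval. The next theorem determines how far floorplans with L-shaped blocks can depart from this.

**Theorem 5.** *In the model of Section 1, the optimal widths of a floorplan with $n$ blocks form at most $2^{O(n)}$ connected components. For every $\nu\ge1$, some floorplan with $O(\nu)$ blocks and at most seven levels has exactly $2^\nu$ optimal widths.*

**Proof.** For the lower bound, use the Chebyshev iteration $z_0=t$, $z_{j+1}=2z_j^2-1$, and put $f=z_\nu^2$. This program has $O(\nu)$ steps and stores $O(1)$ values. Since $z_\nu=\cos(2^\nu\arccos t)$, the non-negative polynomial $f$ has exactly $2^\nu$ zeros in $[-1,1]$. Apply Theorem 4(b) and (c).

For the upper bound, describe a layout by the $O(n)$ coordinates of its rooms and leaves. Feasibility is a Boolean combination of sign conditions on $O(n)$ polynomials of degree at most 2. Requiring minimum area adds one quadratic equation.

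By [11], the realizable sign conditions of $s$ real polynomials of degree at most 2 in $a$ variables have at most $5^s3^a$ connected components in total. The optimal layouts thus form $2^{O(n)}$ components. Projection onto the width cannot increase this number. □

Many minima do not by themselves rule out an efficient algorithm. The next theorem gives the computational lower bounds.

**Theorem 6.** *In the model of Section 1, it is $\exists\mathbb R$-complete to decide whether a slicing floorplan has a layout of at most a given rational area. Unless P = NP, the minimum area has no fully polynomial-time approximation scheme. Both statements hold for floorplans with at most seven levels.*

**Proof.** Membership in $\exists\mathbb R$ follows from the description of layouts in the previous proof.

For hardness, we use [10, Theorem 7]. It states that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+x'=x''$ and $xx'=1$ has a solution with all variables in $[1/2,2]$.

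Substitute $x_i=(5+3y_i)/4$, and let $f$ be the sum of the squared residuals of the equations. We may take $M$ linear in the size of the system. We may take $\Lambda=1$, since $f$ does not depend on $t$. By Theorem 4, the floorplan is built in polynomial time. It has a layout of area at most $\psi_0$ exactly when the system is solvable.

For the second statement, take a graph with $g$ edges and put $f=\sum y_iy_j$, summed over its edges. This polynomial is affine in each variable, so its minimum is attained at a vertex of the cube. The minimum is $g-2C\le0$, where $C$ is the size of a maximum cut. Computing $C$ is NP-hard [12].

The program for $f$ has constant depth, and $M$ and $\Gamma$ are polynomially bounded. By (4) and (8), so are $K$, $\psi_0$ and $1/\kappa$. The minimum area is at most $\psi_0$, so an approximation within the factor $1+\kappa/\psi_0$ overestimates it by at most $\kappa$. Different values of $C$ give minimum areas at least $2\kappa$ apart. A fully polynomial scheme would therefore compute $C$ in polynomial time. □

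Symmetry does not remove these effects. Four copies of (7), constrained to be mirror images about two axes as in [1, Theorem 8], have the area function $4\psi(w/2)$.

## 6. Numerical verification

The two nonlinear identities in the construction can be checked by hand. Table 2 evaluates the Gate cells in isolation at $z=1/5$, where $\varphi(z)=1/4$. The emitted signals agree with $G_\pm(z)=2\pm1/4$.

*Table 2. The Gate cells at $z=1/5$.*

| Cell | Block $X$ | Piece $T_\pm$ | Nominal area | Actual area | Signal |
|---|---|---|---|---|---|
| Gate$_+$ | $2.5\times0.8$ | $7.5\times1.3$ | 12 | 9.75 | 2.25 |
| Gate$_-$ | $2.5\times0.8$ | $7.5\times0.3$ | 4 | 2.25 | 1.75 |

For the squaring identity (3), take $u=1/100$. Then $\varphi(u)=1/99$ and $\varphi(-u)=-1/101$. Hence $r=-1/9999$ and $\varphi(r)=-1/10000=-u^2$.

## 7. Conclusion

The convexity theorem of [1] does not extend to L-shaped blocks that can move area across a cut. With such blocks and dimension limits, any rational polynomial occurs, after rescaling, as the area function on an interval. The number of isolated optimal widths can reach its largest possible order, $2^{\Theta(n)}$, and deciding whether a given area is attainable is $\exists\mathbb R$-complete.

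These are worst-case results, and they do not contradict the theorems or the experiment of [1]. The scale $\kappa$ is inverse-polynomial in Theorem 6 and exponentially small in Theorem 5. Some flattening is unavoidable: $h(w)$ is non-increasing, so $\psi$ can rise by a factor $1+\delta$ only if $w$ rises by at least that factor. We do not prove hardness of approximation within a constant factor, and we leave open whether the dimension limits on the pieces can be removed.
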